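\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cPi}{{\cal P}_{\rm ind}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Minimax Rates without Failure or Censoring Models for a Smooth, Undelayed Heterogeneous Treatment Effect When Treatment Does Not Affect Censoring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
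\end{center}

\begin{center}
{\bf Abstract}
\end{center}
Doubly robust estimators of the heterogeneous treatment effect on restricted mean survival time need a consistent estimator of the failure or the censoring distribution. We determine what can be achieved with neither, in randomized trials where treatment does not affect censoring. The difference between the two conditional survival curves is assumed to equal the total effect times an unknown positive time profile. The profile is smooth in the covariates, satisfies a bounded variation condition, and is at least of order $t^\beta$ at time $t$. The baseline survival and censoring distributions obey only boundedness conditions and need no smoothness in the covariates. We derive a linear moment equation that involves neither distribution, construct an estimator from it by convex minimization, and prove a matching minimax lower bound. With bounded hazards and $\beta=1$, the optimal $L_2$ rate for an $m$-smooth effect of $p$ covariates is $n^{-2m/(5m+2p)}$. The trial alone attains the regression rate $n^{-m/(2m+p)}$ if and only if $\beta<1/2$. The rates are unchanged when censoring is informative about prognosis but does not modify the survival difference. We also find the optimal rate when biased real-world data are added. If $\beta>1/2$ and the bias function and the profile are smoother than the effect, a real-world sample no larger than the trial improves the exponent. Uniformly consistent estimation becomes impossible if censoring may depend on treatment, if the profile may be rough, or if the effect may be delayed.

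\vspace{0.4cm}
\noindent{\bf KEY WORDS}: Data integration; Dependent censoring; Heterogeneous treatment effect; Minimax lower bound; Restricted mean survival time.

\section{Introduction}

For a time-to-event endpoint, the heterogeneous treatment effect (HTE) is often measured by the difference between the conditional restricted mean survival times under two treatments. Mao, Yang, and Wang (2025) estimated this function by combining a randomized clinical trial (RCT) with real-world data (RWD), whose biases they collected in one smooth function. Their method imposes almost nothing else on the RWD, but it has to adjust for censoring in the trial. Their Theorem 4.1 gives consistency when the conditional failure distribution or the conditional censoring distribution is estimated consistently. Their Theorem 4.2 and Remark 4.1 give the rate $n^{-m/(2m+p)}$, for smoothness $m$ and $p$ covariates, when a remainder involving both estimation errors is small enough. These requirements are their Conditions S6 and S7.

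This paper asks how far these requirements can be relaxed. In an uncensored trial a smooth HTE can be estimated however irregular the baseline prognosis is. With censoring, one expects from Robins and Ritov (1997) that nothing can be estimated once prognosis and dropout are both irregular. However, every simulation design of Mao et al.\ (2025) has a feature that their theory does not use: censoring depends on the covariates but not on the treatment. We show that this feature, together with a condition on the time course of the effect, makes both nuisance estimators unnecessary, and we find the exact cost in the convergence rate.

The standard adjustment for covariate-dependent censoring goes back to Robins and Rotnitzky (1992). Cui et al.\ (2023) used it for the HTE, and Ying (2023) examined the conditions it places on continuous-time nuisance estimators. For uncensored observational data, Kennedy et al.\ (2024) determined how the pointwise minimax rate of the HTE depends on nuisance smoothness. Liu and Neykov (2026) treated global losses, and Hou and Li (2026) treated rough designs. When censoring does not depend on treatment given the covariates, log-rank type tests of no effect are known to stay valid under misspecification (DiRienzo and Lagakos, 2001). This does not give the size of a nonzero effect.

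Irregular dependence on a measured covariate behaves like dependence on an unmeasured one, so our problem is also related to dependent censoring. There the survival distribution is not identified in general (Tsiatis, 1975). Heckman and Honor\'e (1989) restored identification through covariates and the behavior near time zero. Ying (2022) used proxies, Tedesco (2026) used an Archimedean copula with an excluded covariate, and Shih, Lo, and Wilke (2026) studied covariate effects under an unspecified copula. To our knowledge, neither the moment equation nor the rates below appear in these lines of work.

Our results concern trials in which treatment does not affect censoring and the survival difference has a smooth, positive, undelayed time profile. First, we show that the reciprocal of the profile and the HTE jointly satisfy a linear Volterra equation in observable quantities, and we turn this equation into an estimator. The HTE may vanish or change sign across patients. Second, we determine the minimax rate, with no logarithmic gap, for all sizes of the two samples. It has a phase transition when the survival curves separate like $t^{1/2}$. The upper bound allows a form of informative censoring, while the lower bound already holds under conditionally independent censoring. Third, we show that the common censoring law, the smoothness of the profile, and the absence of delay cannot be dropped, and that estimators which agree with Kaplan--Meier in covariate-free trials are not uniformly consistent in our model.

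Several ingredients are borrowed. Our condition on informative censoring parallels the no-interaction condition of Wang and Tchetgen Tchetgen (2018). Linear equations for a reciprocal weight occur in the missing data work of D'Haultfoeuille (2010). The estimator is of the sieve minimum distance type (Ai and Chen, 2003), and its slow rate is an instance of the irregular identification described by Khan and Tamer (2010). The RWD enter as an offset, as in Kallus, Puli, and Shalit (2018), Cai and Pu (2024), and Lin and Reimherr (2024). Hiding a latent variable in small covariate cells is a device of Robins and Ritov (1997).

Section 2 gives the model and the moment equation, and Section 3 defines the estimator. Section 4 states the upper and lower bounds. Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendices.

\section{Preliminaries}

\subsection{Notations: HTE and data structure}

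We rescale time so that the restriction time is $1$. The covariate $X$ takes values in $\Omega=[0,1]^p$. In the trial, $A\in\{0,1\}$ is the treatment, $T(0)$ and $T(1)$ are the potential failure times, $T=T(A)$, and $C$ is the censoring time. We observe $n_1\ge2$ independent copies of $O=(X,A,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. The survival difference and the HTE are
\[
\delta(t,x)=P\{T(1)>t\mid X=x\}-P\{T(0)>t\mid X=x\},\qquad
\tau(x)=\int_0^1\delta(t,x)\dd t .
\]
The RWD are an independent sample of $n_0\ge0$ i.i.d.\ records of the same form, with expectation denoted by $E_0$. Following Mao et al.\ (2025), we use their restricted follow-up time as a proxy and define the bias function $\lambda$ by
\[
g(x)=E_0(Y\wedge1\mid X=x)=\tau(x)+\lambda(x).
\]
The covariate densities in the RCT and the RWD are $q_1$ and $q_0$.

We fix integers $m_1,m_0\ge1$, exponents $\beta>0$ and $0\le\alpha\le\beta\wedge1$, and a bound $M\ge2$. We put $m=\max(m_1,m_0)$. The Sobolev norm of order $l$ on $\Omega$ is given by $\|f\|_{W^l}^2=\sum_{|j|\le l}\|\partial^jf\|_2^2$. Constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $(p,m_1,m_0,\alpha,\beta,M)$.

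\subsection{Identifiability of the HTE}

\begin{assumption}\label{A1}
(i) $A\perp\{T(0),T(1),C\}\mid X$, and $e(x)=P(A=1\mid X=x)$ is known and lies in $[1/M,1-1/M]$; (ii) $1/M\le q_1,q_0\le M$.
\end{assumption}

\begin{assumption}\label{A2}
For $0<t\le1$:
\begin{itemize}
\item[(i)] $P\{T(1)>t\mid X,C\}-P\{T(0)>t\mid X,C\}=\delta(t,X)$;
\item[(ii)] given $X=x$, the law of $C$ has a density $f_C(\cdot\mid x)\le M$ on $[0,1]$, and its survival function satisfies $G_C(1\mid x)=P(C>1\mid X=x)\ge1/M$;
\item[(iii)] $P\{T(a)\le t\mid X,C\}\le Mt^\alpha$ for $a=0,1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A3}
$\|\tau\|_{W^{m_1}}\le M$ and $\|\lambda\|_{W^{m_0}}\le M$.
\end{assumption}

\begin{assumption}\label{A4}
On $(0,1]\times\Omega$, $\delta(t,x)=\tau(x)/\kappa(t,x)$ for an unknown measurable function $\kappa$ such that:
\begin{itemize}
\item[(i)] $1/M\le\kappa(t,x)\le Mt^{-\beta}$;
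\item[(ii)] for each $x$, $t\mapsto t^\beta\kappa(t,x)$ is continuous with total variation at most $M$;
\item[(iii)] for each $t$, $\kappa(t,\cdot)\in C^m(\Omega)$ and $|\partial_x^j\kappa|\le M\kappa$ for $|j|\le m$.
\end{itemize}
\end{assumption}

Assumption \ref{A1}(i) combines randomization with the requirement that treatment not affect censoring. Assumption \ref{A2}(i) follows from the usual condition $T(a)\perp C\mid X$, but it is weaker. Patients who drop out may be sicker than the others, provided that their additive benefit is the same. Assumption \ref{A2}(iii) holds with $\alpha=1$ for bounded failure hazards and is empty for $\alpha=0$. Assumption \ref{A3} is the Sobolev smoothness condition of Mao et al.\ (2025), stated on a cube.

In Assumption \ref{A4}, $1/\kappa$ is the time profile of the effect. For a given patient the two survival curves do not cross, and by time $t$ they have separated by at least $|\tau(x)|t^\beta/M$. Hazards that differ from the start correspond to $\beta=1$. No lower bound on $|\tau|$ is imposed. The covariate densities, the censoring distribution, and the two survival curves themselves need not be continuous in $x$.

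Let $\cP$ be the set of pairs of RCT and RWD laws satisfying Assumptions \ref{A1}--\ref{A4}. Let $\cPi\subset\cP$ be the submodel with $T(a)\perp C\mid X$ for $a=0,1$, $e\equiv1/2$, and $q_1\equiv q_0\equiv1$.

The idea behind identification is to compare the arms at the random time $C\wedge t$, whose conditional law is the same in both. Let
\[
Z=\frac{A}{e(X)}-\frac{1-A}{1-e(X)} .
\]
Then $ZI(T>C\wedge t)$ has mean $\delta(C\wedge t,X)$ given $(X,C)$. Therefore, whenever the expectation exists,
\begin{equation}\label{id}
E\{Z\,I(T>C\wedge t)\,\kappa(C\wedge t,X)\mid X\}=\tau(X),\qquad 0<t\le1 .
\end{equation}
The time $C\wedge t$ is observed whenever the indicator is nonzero. Thus (\ref{id}) is an observable equation, linear in $(\tau,\kappa)$, that contains no nuisance function. One way to read it is that, where $\tau(x)\ne0$, the hazard of $C$ equals the between-arm difference in the sub-density of observed censoring divided by the between-arm difference in the probability of being at risk.

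The weight $\kappa$ can be unbounded near zero, so we start the equation at a time $t_0\in(0,1/2]$. For candidates $\theta(x)$ and $k(t,x)$, and for $t_0\le t\le1$, define
\begin{align}
\psi_t(O;\theta,k)={}&Z\{I(Y>t)k(t,X)+I(t_0<Y\le t,\Delta=0)k(Y,X)\}\nonumber\\
&-\theta(X)\{1-I(Y\le t_0,\Delta=0)\}.\label{psi}
\end{align}
Proposition \ref{prop} in Appendix B shows that $E\{\psi_t(O;\tau,\kappa)\mid X\}=O(t_0^{1+\alpha})$. The error comes from early censoring times that are hidden by still earlier failures.

\section{Estimation methodology}

Let $\wh g:\Omega\to[0,1]$ be computed from the RWD alone. The choice $\wh g=0$ gives a trial-only estimator. Partition $\Omega$ into cubes $Q$ of side $h$, where $1/h$ is an integer, and put $N=n_1h^p$. On a cube we use the inner product $\langle f_1,f_2\rangle_Q=h^{-p}\int_Qf_1f_2$ and its norm $\|\cdot\|_Q$. Let $(b_l)$ be an orthonormal basis of the polynomials of degree less than $m$ on $Q$. Let $(v_j)$ be an orthonormal basis of
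\[
{\cal W}_Q=\{\pi_1+\wh g\,\pi_2:\ \pi_1,\pi_2\text{ polynomials of degree at most }3(m-1)\}.
\]
All these functions are set to zero outside $Q$.

The candidate set ${\cal C}_Q$ consists of the pairs
\[
\theta=\wh g+\sum_l\theta_lb_l,\qquad k(t,\cdot)=\sum_lk_l(t)b_l\quad(t_0\le t\le1)
\]
such that $|\theta_l|\le2$, each $t^\beta k_l(t)$ is continuous with supremum norm and total variation at most $M$, and
\begin{equation}\label{cone}
\inf_Qk(t,\cdot)\ge\frac1{2M},\qquad \sup_Qk(t,\cdot)\le2\inf_Qk(t,\cdot)\qquad(t_0\le t\le1).
\end{equation}
With $|\cdot|$ the Euclidean norm, the loss function is
\[
\wh\ell_Q(\theta,k)=\int_{t_0}^1|\wh\Psi(t)|\dd t,\qquad
\wh\Psi_j(t)=\frac1N\sum_{i=1}^{n_1}v_j(X_i)\psi_t(O_i;\theta,k).
\]
Both ${\cal C}_Q$ and $\wh\ell_Q$ are convex. Let $(\wh\theta,\wh k)$ minimize $\wh\ell_Q$ over ${\cal C}_Q$ to within $1/n_1$. A measurable choice can be made from a countable subset whose coefficients are dense in the supremum norm. On $Q$, put
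\[
\wt\tau(x)=\int_{t_0}^1\frac{\wh\theta(x)}{\wh k(t,x)}\dd t,\qquad
\wh u_Q=\Big|\Big(\frac1N\sum_{i=1}^{n_1}v_j(X_i)Z_iI(Y_i>1)\Big)_j\Big| .
\]
The estimator $\wh\tau$ is, on each cube, the projection of $\wt\tau$ onto the ball $\{f:\|f\|_Q\le M^3\wh u_Q\}$. This last step controls the estimator on cubes where the effect is too small for its profile to be learned.

\section{Asymptotic properties}

We begin with a risk bound for arbitrary tuning parameters. Let $\Pi$ be the $L_2$ projection onto the functions that are polynomials of degree less than $m$ on each cube.

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{A1}, \ref{A2}, and \ref{A4} hold. There is a constant $h_0>0$ such that, for $h\le h_0$ and $0<t_0\le1/2$,
\[
E\|\wh\tau-\tau\|_2^2\lesssim E\|(I-\Pi)(\tau-\wh g)\|_2^2+h^{2m}+t_0^{2+2\alpha}+\frac1{n_1h^p}\int_{t_0}^1t^{-2\beta}\dd t .
\]
\end{theorem}

The last two terms express a trade-off that is absent from ordinary regression. A late start leaves some censoring unaccounted for, and an early start uses times at which the arms barely differ. The next theorem shows that no estimator escapes this trade-off. Define
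\[
\nu=2+\frac{(2\beta-1)_+}{1+\alpha},\qquad
r(n,l)=\begin{cases}n^{-l/(\nu l+p)},&\beta\ne1/2,\\ (\log n/n)^{l/(2l+p)},&\beta=1/2,\end{cases}
\]
and, with a negative power of $n_0=0$ read as infinity,
\[
\rho(n_1,n_0)=r(n_1,m)+\min\big\{r(n_1,m_1),\ n_0^{-m_1/(2m_1+p)}\big\}.
\]
In the rest of this section $M\ge M_0$, where $M_0$ depends only on $(p,m_1,m_0,\alpha,\beta)$. Infima are over all estimators based on both samples.

\begin{theorem}\label{th2}
For all $n_1\ge2$ and $n_0\ge0$,
\[
\inf_{\check\tau}\sup_{\cPi}E\|\check\tau-\tau\|_2^2\ \asymp\
\inf_{\check\tau}\sup_{\cP}E\|\check\tau-\tau\|_2^2\ \asymp\ \rho(n_1,n_0)^2 .
\]
The lower bound holds even if it is known that $\kappa(t,x)=t^{-\beta}/(\beta+1)$. For $n_1$ above a constant, the estimator of Section 3, tuned as in Appendix D.2, attains the upper bound.
\end{theorem}

\begin{remark}
Let $m_0=m_1=m$. If $\beta<1/2$, the rate $n_1^{-m/(2m+p)}$ of Mao et al.\ (2025) is attained over $\cP$ with no nuisance estimator. If $\beta\ge1/2$, it is unattainable, however large the RWD. For $\alpha=\beta=1$ the optimal rate is $n_1^{-2m/(5m+2p)}$, and the laws used for the lower bound have bounded hazards on $[0,1]$.
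\end{remark}

Mao et al.\ (2025) take the two sample sizes to be of the same order and compare the variances of the integrative and trial-only estimators. In our model, such a real-world sample can change the rate itself.

\begin{corollary}\label{cor}
Let $\beta>1/2$ and $n_0\asymp n_1\asymp n$. Over $\cP$ or $\cPi$, the minimax rate is
\[
n^{-m/(\nu m+p)}+n^{-m_1/(2m_1+p)} .
\]
It is polynomially faster than the trial-only rate if and only if $m_0>m_1$. It is of order $n^{-m_1/(2m_1+p)}$ if and only if
\[
\frac p{m_1}-\frac p{m_0}\ge\frac{2\beta-1}{1+\alpha}.
\]
\end{corollary}

We next examine the three main restrictions that replace the nuisance conditions.

\begin{theorem}\label{th3}
Modify $\cPi$ in any one of the following ways.
\begin{itemize}
\item[(a)] Let $C=C(A)$, where $A\perp\{T(0),T(1),C(0),C(1)\}\mid X$, $T(a)\perp C(a)\mid X$, and each $C(a)$ satisfies Assumption \ref{A2}(ii).
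\item[(b)] Delete Assumption \ref{A4}(iii), so that only $\tau$ and $\lambda$ are smooth in $x$.
\item[(c)] Replace Assumption \ref{A4} by the known delayed profile $\delta(t,x)=8\tau(x)(t-1/2)_+$.
\end{itemize}
Over the modified model, $\inf_{\check\tau}\sup E\|\check\tau-\tau\|_2^2\gtrsim1$ for all $n_1$ and $n_0$.
\end{theorem}

Finally, the usual estimators do not attain Theorem \ref{th2}. Call a pair of laws covariate-free if, in each sample, $X$ is uniform and independent of $(A,Y,\Delta)$, and if $e\equiv1/2$. We also require that trial arm $a$ have a sub-density $f^{(a)}$ of observed failures on $[0,1]$ and an at-risk probability $H^{(a)}(t)=P(Y>t\mid A=a)$ with $H^{(a)}(1)>0$. The difference between the areas under the limiting Kaplan--Meier curves is
\[
\tau_{\rm KM}=\int_0^1\Big\{\exp\Big(-\int_0^t\frac{f^{(1)}}{H^{(1)}}\Big)-\exp\Big(-\int_0^t\frac{f^{(0)}}{H^{(0)}}\Big)\Big\}\dd t .
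\]

\begin{theorem}\label{th4}
Suppose that $\|\check\tau-\tau_{\rm KM}\|_2\to0$ in probability under every covariate-free pair of laws, along a sequence of sample sizes. Then $\liminf\sup_{\cPi}E\|\check\tau-\tau\|_2^2>0$ along that sequence.
\end{theorem}

The hypothesis is met by any method, doubly robust or otherwise, that is consistent in all covariate-free trials with independent censoring within arms. Uniform consistency over $\cPi$ therefore requires using the fact that the arms share one censoring law.

\section{Examples}

\subsection{A model with arbitrary non-responders}

Suppose that each patient is a responder with probability $1/2$, independently of $(X,C)$. For a responder, $T(a)$ given $(X,C)$ is exponential with rate $\exp\{\mu(X)+a\gamma(X)\}$, where $\mu,\gamma\in C^m(\Omega)$. For a non-responder, $T(1)=T(0)$, and this time may depend on $(X,C)$ in any way allowed by Assumption \ref{A2}(iii). Then Assumption \ref{A2}(i) holds, with
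\[
\delta(t,x)=-\tfrac12\gamma(x)\,tR(t,x),\qquad
R(t,x)=\int_0^1e^{\mu(x)+v\gamma(x)}\exp\{-te^{\mu(x)+v\gamma(x)}\}\dd v .
\]
The function $R$ is positive, smooth in $t$, and $C^m$ in $x$. Hence Assumption \ref{A4} holds for large $M$, with $\beta=1$ and
\[
\kappa(t,x)=\frac{\int_0^1uR(u,x)\dd u}{tR(t,x)} .
\]
The HTE changes sign where $\gamma$ does, so qualitative interactions are covered. The responders follow a proportional hazards model of the kind used for the trial in Case 2 of Mao et al.\ (2025).

\subsection{Optimal exponents}

Table \ref{tab} evaluates Theorem \ref{th2} for two covariates and $m_1=2$. With bounded hazards and $\beta=1$, the trial alone gives $n^{-2/7}$. Real-world data of the same size restore the regression rate $n^{-1/3}$ once the bias function and the profile have four derivatives.

\begin{table}[h]
\centering
\caption{Exponent $c$ of the minimax rate $n^{-c}$ for $p=m_1=2$ and $n_0\asymp n_1\asymp n$.}\label{tab}
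\begin{tabular}{lcccc}
\toprule
 & $\nu$ & Trial only, or $m_0\le2$ & $m_0=3$ & $m_0=4$\\
\midrule
$\beta<1/2$ & $2$ & $1/3$ & $1/3$ & $1/3$\\
$\alpha=1,\ \beta=1$ & $5/2$ & $2/7$ & $6/19$ & $1/3$\\
$\alpha=0,\ \beta=1$ & $3$ & $1/4$ & $3/11$ & $2/7$\\
$\alpha=1,\ \beta=2$ & $7/2$ & $2/9$ & $6/25$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Double robustness is not the limit of robustness in a censored trial. Under Assumptions \ref{A1}--\ref{A4}, the contrast between the arms carries enough information about censoring to replace both nuisance models. The cost depends on how quickly the survival curves separate, and real-world data with a smooth bias can recover part or all of it.

The result has limitations. Our model neither contains nor is contained in that of Mao et al.\ (2025): it removes their nuisance conditions and weakens independent censoring, but it adds a common censoring law and Assumption \ref{A4}. The common law is doubtful when toxicity drives dropout. Curves that cross in time are excluded, and we have not determined the rate for them. The estimator uses $M$, the smoothness orders, and $(\alpha,\beta)$, although the model grows with $\beta$, so a conservative value still gives a consistent estimator. Adaptive tuning, limit distributions, and finite-sample performance are not studied here.

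\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Appendix A fixes notation and states the standard results that we use. Appendix B proves the moment equation. Appendix C contains the lemmas, and Appendix D proves the theorems.

\subsection*{Appendix A: Technical details and notations}

\subsubsection*{A.1 Approximation on a cube}

The numbers of functions $b_l$ and $v_j$ are bounded by constants, and $\|b_l\|_\infty\lesssim1$. Hence $\Pi$ is bounded in the supremum norm on each cube. Taylor's theorem and the Bramble--Hilbert lemma (Brenner and Scott, 2008, Lemma 4.3.8) give
\begin{equation}\label{approx}
\sup_Q|f-\Pi f|\lesssim h^m\max_{|j|=m}\sup_Q|\partial^jf|,\qquad
\|f-\Pi f\|_2\lesssim h^l\|f\|_{W^l}\quad(1\le l\le m).
\end{equation}

Let $\kappa_Q(t)$ be the value of $\kappa(t,\cdot)$ at the center of $Q$. Assumption \ref{A4}(iii) gives $\kappa(t,x)\le e^{pMh}\kappa(t,x')$ for $x,x'\in Q$. By the chain rule it also gives $|\partial_x^j(1/\kappa)|\lesssim1/\kappa$ for $|j|\le m$. Therefore, on $Q$,
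\begin{equation}\label{kap}
|\Pi\kappa-\kappa|\lesssim h^m\kappa_Q(t),\qquad |\Pi(1/\kappa)-1/\kappa|\lesssim h^m/\kappa_Q(t).
\end{equation}

Define
\[
\theta^*=\wh g+\Pi(\tau-\wh g),\qquad k^*=\Pi\kappa,\qquad \eta_Q=\|\tau-\theta^*\|_Q+h^m .
\]
We claim that $(\theta^*,k^*)\in{\cal C}_Q$ for $h\le h_0$. The coefficients of $\Pi(\tau-\wh g)$ are at most $2$ in absolute value because $|\tau-\wh g|\le2$. Since $t^\beta k_l^*(t)=\langle t^\beta\kappa(t,\cdot),b_l\rangle_Q$ and $\langle1,|b_l|\rangle_Q\le1$, the constraints on $k_l^*$ follow from Assumption \ref{A4}(i)--(ii). Finally, (\ref{cone}) follows from (\ref{kap}) and the ratio bound above when $h_0$ is small. Every candidate $\theta$ satisfies $\sup_Q|\theta|\lesssim1$.

For a fixed candidate, let $\Psi(t)$ be the expectation of $\wh\Psi(t)$ given the RWD, so that
\[
\Psi_j(t)=\langle v_j,\,q_1E(\psi_t\mid X=\cdot)\rangle_Q .
\]
Put
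\[
\ell_Q(\theta,k)=\int_{t_0}^1|\Psi(t)|\dd t,\qquad
u_Q=\big|\big(\langle v_j,\,q_1E\{ZI(Y>1)\mid X=\cdot\}\rangle_Q\big)_j\big| ,
\]
and $\sigma^2=\int_{t_0}^1t^{-2\beta}\dd t\ge1/2$.

\subsubsection*{A.2 Two standard inequalities}

For i.i.d.\ pairs $(D_i,Y_i)$ of real random variables,
\begin{equation}\label{max}
E\sup_u\Big|\sum_{i=1}^n\big[D_iI(Y_i\le u)-E\{DI(Y\le u)\}\big]\Big|^2\le16\,nED^2 .
\end{equation}
Indeed, symmetrization with random signs costs a factor $4$ (van der Vaart and Wellner, 1996, Lemma 2.3.1). Given the data, ordered by $Y_i$, the symmetrized sums are partial sums of independent centered variables, and Doob's inequality costs another factor $4$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12, combined with Pinsker's inequality). Let $f_\omega=f_0+\sum_Q\omega_Qf_Q$, with $\omega_Q\in\{0,1\}$ and disjointly supported functions $f_Q$. Suppose that changing one coordinate of $\omega$ gives two data laws whose Kullback--Leibler divergence, in one of the two orders, is at most $1$. Then every estimator $\check f$ satisfies
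\begin{equation}\label{assouad}
\max_\omega E_\omega\|\check f-f_\omega\|_2^2\ge\frac{1-2^{-1/2}}8\sum_Q\|f_Q\|_2^2 .
\end{equation}

\subsection*{Appendix B: Proposition}

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. Let $\theta$ and $k$ be bounded and measurable, and put $\varphi(t,x)=\delta(t,x)k(t,x)-\theta(x)$. For $t_0\le t\le1$,
\begin{equation}\label{volt}
E(\psi_t\mid X=x)=G_C(t\mid x)\varphi(t,x)+\int_{t_0}^t\varphi(u,x)f_C(u\mid x)\dd u-\theta(x)B(x),
\end{equation}
where $0\le B(x)\le M^2t_0^{1+\alpha}$. Moreover, $E\{ZI(Y>1)\mid X=x\}=\delta(1,x)G_C(1\mid x)$.
\end{proposition}

\begin{proof}
The first line of (\ref{psi}) equals $I(C>t_0)\,ZI(T>C\wedge t)\,k(C\wedge t,X)$. By Assumption \ref{A1}(i), averaging over $A$ replaces $ZI(T>C\wedge t)$ by
\[
I\{T(1)>C\wedge t\}-I\{T(0)>C\wedge t\}.
\]
By Assumption \ref{A2}(i), this has mean $\delta(C\wedge t,X)$ given $(X,C)$. Here we use that, by right continuity, Assumption \ref{A2}(i) holds almost surely for all times simultaneously. Next,
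\[
1-I(Y\le t_0,\Delta=0)=I(C>t_0)+I(T\le C\le t_0).
\]
It follows that
\[
E(\psi_t\mid X)=E\{I(C>t_0)\varphi(C\wedge t,X)\mid X\}-\theta(X)B(X),
\]
with $B(X)=P(T\le C\le t_0\mid X)$. This is (\ref{volt}). Assumptions \ref{A1}(i) and \ref{A2}(ii)--(iii) give $B\le Mt_0^\alpha\cdot Mt_0$. The same averaging, applied to $I(C>1)ZI(T>1)$, gives the last assertion.
\end{proof}

\subsection*{Appendix C: Lemmas}

In Lemmas \ref{noise}--\ref{pilot} we work under the conditions of Theorem \ref{th1}, fix a cube $Q$, and condition on the RWD.

\begin{lemma}\label{noise}
There is a random variable $\Xi_Q$ with $E\Xi_Q^2\lesssim\sigma^2/N$ such that
\[
\sup_{{\cal C}_Q}|\wh\ell_Q-\ell_Q|+|\wh u_Q-u_Q|\le\Xi_Q .
\]
\end{lemma}

\begin{proof}
Write $\mathbb G[D]=N^{-1}\sum_{i\le n_1}(D_i-ED)$. Since $Ev_j(X)^2\le Mh^p$, we have $E\,\mathbb G[v_jD]^2\lesssim1/N$ whenever $|D|\lesssim1$. Put $w_l(t)=t^\beta k_l(t)$, $I_0=1-I(Y\le t_0,\Delta=0)$, and
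\[
W_{jl}(u)=\mathbb G\big[v_jb_lZY^{-\beta}I(t_0<Y\le u,\Delta=0)\big],\qquad t_0\le u\le1 .
\]
Then
\begin{align*}
\wh\Psi_j(t)-\Psi_j(t)={}&\sum_lw_l(t)t^{-\beta}\,\mathbb G[v_jb_lZI(Y>t)]+\sum_l\int_{(t_0,t]}w_l\dd W_{jl}\\
&-\mathbb G[v_j\wh gI_0]-\sum_l\theta_l\,\mathbb G[v_jb_lI_0].
\end{align*}
Integration by parts bounds each Stieltjes integral by $2M\sup_u|W_{jl}(u)|$. Hence, uniformly over ${\cal C}_Q$, $|\wh\ell_Q-\ell_Q|$ is at most a constant times the sum over $j$ and $l$ of
\[
\int_{t_0}^1t^{-\beta}\big|\mathbb G[v_jb_lZI(Y>t)]\big|\dd t+\sup_u|W_{jl}(u)|+|\mathbb G[v_j\wh gI_0]|+|\mathbb G[v_jb_lI_0]| .
\]
The first term has second moment $\lesssim\sigma^2/N$ by the Cauchy--Schwarz inequality. For the second term, $Y=C$ when $\Delta=0$, so (\ref{max}) and $f_C\le M$ give
\[
E\sup_u|W_{jl}(u)|^2\lesssim\frac{n_1}{N^2}E\{v_j(X)^2C^{-2\beta}I(t_0<C\le1)\}\lesssim\frac{\sigma^2}N .
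\]
The other two terms have second moments $\lesssim1/N$. So does $\sum_j|\mathbb G[v_jZI(Y>1)]|$, which bounds $|\wh u_Q-u_Q|$.
\end{proof}

The next lemma is the main step. As an equation for $k$, (\ref{volt}) has the coefficient $\delta G_C$, which can change sign within a cube. As an equation for $\varphi$, it has the positive coefficient $G_C$. Moreover, $\varphi$ is close to the test space ${\cal W}_Q$, so no smoothness of $G_C$ is needed.

\begin{lemma}\label{stab}
There is a constant $K$ such that, if $\|\tau\|_Q\ge K\eta_Q$, then every $(\theta,k)\in{\cal C}_Q$ satisfies
\[
\Big\|\tau-\int_{t_0}^1\frac{\theta}{k(t,\cdot)}\dd t\Big\|_Q\lesssim\ell_Q(\theta,k)+t_0^{1+\alpha}+\eta_Q .
\]
\end{lemma}

\begin{proof}
The implicit constants in this proof do not depend on $K$. Write
\[
\varphi_t=\frac{\tau k(t,\cdot)}{\kappa(t,\cdot)}-\theta,\qquad
\wt\varphi_t=\theta^*k(t,\cdot)\,\Pi\{1/\kappa(t,\cdot)\}-\theta .
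\]
Counting degrees shows that $\wt\varphi_t\in{\cal W}_Q$. Hence
\[
\langle q_1E(\psi_t\mid X=\cdot),\wt\varphi_t\rangle_Q\le|\Psi(t)|\,\|\wt\varphi_t\|_Q .
\]
Substitute (\ref{volt}) on the left, and use $M^{-2}\le q_1G_C\le M$ and $q_1f_C\le M^2$. The Cauchy--Schwarz inequality then bounds $\|\wt\varphi_t\|_Q$, and hence $\|\varphi_t\|_Q$:
\begin{equation}\label{basic}
\|\varphi_t\|_Q\lesssim|\Psi(t)|+t_0^{1+\alpha}+\|\varphi_t-\wt\varphi_t\|_Q+\int_{t_0}^t\|\varphi_u\|_Q\dd u .
\end{equation}

Let $R_t=\sup_Qk(t,\cdot)/\kappa_Q(t)$. Since
\[
\varphi_t-\wt\varphi_t=k\big[(\tau-\theta^*)/\kappa+\theta^*\{1/\kappa-\Pi(1/\kappa)\}\big],
\]
(\ref{kap}) gives $\|\varphi_t-\wt\varphi_t\|_Q\lesssim\eta_QR_t$. By (\ref{cone}),
\[
R_t\|\tau\|_Q\lesssim\|\tau k/\kappa\|_Q\le\|\varphi_t\|_Q+\|\theta\|_Q .
\]
Consequently,
\[
\|\varphi_t-\wt\varphi_t\|_Q\lesssim\frac{\eta_Q}{\|\tau\|_Q}\big(\|\varphi_t\|_Q+\|\theta\|_Q\big).
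\]
For large $K$, the part involving $\|\varphi_t\|_Q$ is absorbed into the left side of (\ref{basic}). Put $J=\int_{t_0}^1\|\varphi_t\|_Q\dd t$, which is finite. Gronwall's inequality gives
\begin{equation}\label{gron}
J\lesssim\ell_Q(\theta,k)+t_0^{1+\alpha}+\eta_Q\|\theta\|_Q/\|\tau\|_Q .
\end{equation}

For $t\in[1/2,1]$ we have $k/\kappa\lesssim1$, and so $\|\theta\|_Q\lesssim\|\varphi_t\|_Q+\|\tau\|_Q$. Integrating over this interval gives $\|\theta\|_Q\lesssim J+\|\tau\|_Q$. The last term of (\ref{gron}) is therefore $\lesssim J/K+\eta_Q$. Increasing $K$ once more yields $J\lesssim\ell_Q(\theta,k)+t_0^{1+\alpha}+\eta_Q$.

Finally,
\[
\tau-\int_{t_0}^1\frac\theta k\dd t=\int_0^{t_0}\delta\dd t+\int_{t_0}^1\frac{\varphi_t}k\dd t .
\]
Assumption \ref{A2}(iii) gives $|\delta(t,x)|\le Mt^\alpha$, and $1/k\le2M$. The norm of the right side is thus at most $Mt_0^{1+\alpha}+2MJ$.
\end{proof}

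\begin{lemma}\label{pilot}
We have $u_Q\le M^2\|\tau\|_Q$ and $\|\tau\|_Q\le M^3u_Q+(M^5+1)\eta_Q$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop}, $u_Q$ is the norm of the projection of $\tau w$ onto ${\cal W}_Q$, where $w=q_1G_C(1\mid\cdot)/\kappa(1,\cdot)$ takes values in $[M^{-3},M^2]$. This gives the first bound. Since $\theta^*\in{\cal W}_Q$,
\[
u_Q\|\theta^*\|_Q\ge\langle\tau w,\theta^*\rangle_Q\ge M^{-3}\|\theta^*\|_Q^2-M^2\eta_Q\|\theta^*\|_Q .
\]
Together with $\|\tau\|_Q\le\|\theta^*\|_Q+\eta_Q$, this gives the second.
\end{proof}

The following regression bound is standard. We include its short proof for completeness.

\begin{lemma}\label{reg}
Suppose that Assumptions \ref{A1}(ii) and \ref{A3} hold, $m_0\ge m_1$, and $n_0\ge1$. There is a $[0,1]$-valued estimator $\wh g$, based on the RWD, with $E\|\wh g-g\|_2^2\lesssim n_0^{-2m_1/(2m_1+p)}$.
\end{lemma}

\begin{proof}
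In this proof take cubes of side $h=1/\lceil n_0^{1/(2m_1+p)}\rceil$, and put $N_0=n_0h^p$. On each cube, regress $Y\wedge1$ on $b=(b_l)$ by least squares and truncate the fit to $[0,1]$. Use zero if the Gram matrix $N_0^{-1}\sum_ib(X_i)b(X_i)^{\rm T}$ is singular.

The mean of this matrix has eigenvalues at least $1/M$, and its entries have variances $\lesssim1/N_0$. Its least eigenvalue is therefore below $1/(2M)$ with probability $\lesssim1/N_0$, and on that event the error is at most $1$. Otherwise, the distance in $\|\cdot\|_Q$ from the untruncated fit to $\Pi g$ is at most $2M$ times the length of
\[
N_0^{-1}\sum_ib(X_i)\{Y_i\wedge1-\Pi g(X_i)\}.
\]
This vector has a mean of length $\lesssim\|g-\Pi g\|_Q$ and coordinate variances $\lesssim1/N_0$. Summing over cubes, and using (\ref{approx}) with $\|g\|_{W^{m_1}}\le2M$, bounds the risk by a multiple of $h^{2m_1}+1/N_0$.
\end{proof}

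We turn to the lower bounds. A \emph{two-type trial} has a uniform covariate $X$, a fair treatment indicator $A$, and an unobserved fair sign $U\in\{-1,1\}$, all independent. Given $(X,U)$, the potential failure and censoring times are independent. We specify their survival functions on $[0,1]$, and place the remaining mass at $2$ for failure and at $3$ for censoring. If an arm has absolutely continuous failure and censoring survival functions $S_U$ and $G_U$, then its law of $(Y,\Delta)$ given $X$ is determined by
\begin{equation}\label{obs}
-E_U(S_U'G_U),\qquad -E_U(S_UG_U'),\qquad E_U\{S_U(1)G_U(1)\}.
\end{equation}
These are the sub-densities of observed failure and observed censoring, and the mass beyond time $1$. A \emph{realization} of a two-type trial is the trial obtained by replacing $U$ by a measurable function of $X$. In a realization, censoring is conditionally independent.

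\begin{lemma}\label{hide}
Consider a two-type trial in which both types have the same HTE $\tau$, and fix a law for the RWD. For every estimator, the supremum of $E\|\check\tau-\tau\|_2^2$ over all realizations is at least its value under the two-type trial.
\end{lemma}

\begin{proof}
Split $\Omega$ into $D^p$ equal cells and give the cells independent fair signs. This defines a random realization with HTE $\tau$. Let ${\cal E}_D$ be the event that $X_1,\ldots,X_{n_1}$ lie in distinct cells. Given covariates in ${\cal E}_D$, the patients' signs are independent and fair. The average risk over the random realization is therefore at least $E\{\|\check\tau-\tau\|_2^2I({\cal E}_D)\}$, computed under the two-type trial. As $D\to\infty$, $I({\cal E}_D)\to1$ almost surely, and Fatou's lemma applies.
\end{proof}

The next identity changes the marginal censoring law of an arm without changing its observed law.

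\begin{lemma}\label{tilt}
Let $S,G,s,y,z$ be absolutely continuous on $[0,1]$, with $z>0$ and $sy'=Sz'$. Put
\begin{equation}\label{SG}
S_U=Sz+(U-y)s,\qquad G_U=G(1+Uy)/z .
\end{equation}
Then $S_U'=S'z+(U-y)s'$ and $E_UG_U=G/z$. The three quantities in (\ref{obs}) equal $-S'G$, $-SG'$, and $S(1)G(1)$.
\end{lemma}

\begin{proof}
The formula for $S_U'$ follows from $sy'=Sz'$. Since $E_U(1+Uy)=1$ and $E_U\{(U-y)(1+Uy)\}=0$, we get $E_UG_U=G/z$, $E_U(S_UG_U)=SG$, and $E_U(S_U'G_U)=S'G$. The product rule then gives $E_U(S_UG_U')=SG'$.
\end{proof}

We now define the main construction. Let $0<t_0\le1/2$ and $\beta_1=\beta\wedge1$, and set
\[
F(t)=\tfrac12\{t^{\beta_1}+t_0^\alpha\min(t/t_0,1)\},
\]
\[
S=1-F/4,\qquad s=F/16,\qquad G(t)=1-t/4,\qquad d(t)=t^\beta/8 .
\]
Let $\xi$ be one of the two ramps
\[
\xi_{\rm lin}(t)=\min\{(t/t_0-1)_+,1\},\qquad
\xi_{\log}(t)=\{\log(t/t_0)\}_+/\log(1/t_0).
\]
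Each vanishes on $[0,t_0]$ and satisfies $\xi(1)=1$ and $0\le\xi'\le2/t_0$. For $\eps\ge0$, put
\[
z=1+\eps\xi,\qquad y(t)=\int_0^tSz'/s ,
\]
and define $S_U$ and $G_U$ by (\ref{SG}). The two-type trial ${\cal T}_\eps$ has censoring survival function $G_U$ in both arms. Its failure survival function is $S_U$ under treatment and $S_U-(1+\eps)d$ under control. Let $\tau_0=1/\{8(\beta+1)\}$.

\begin{lemma}\label{constr}
There is an absolute constant $c_0\in(0,1)$ such that the following hold for $0\le\eps\le c_0t_0^{1+\alpha}$.
\begin{itemize}
\item[(i)] Each type of ${\cal T}_\eps$ is a valid law with HTE $(1+\eps)\tau_0$. It satisfies Assumptions \ref{A2} and \ref{A4} for $M\ge\max(2,\beta+1)$, with $\kappa=t^{-\beta}/(\beta+1)$.
\item[(ii)] The observed law of the treated arm does not depend on $\eps$. The observed law $P_\eps$ of the control arm satisfies $\chi^2(P_\eps,P_0)\lesssim\eps^2t_0^{2\beta-1}$ if $\xi=\xi_{\rm lin}$. It satisfies $\chi^2(P_\eps,P_0)\lesssim\eps^2/\log(1/t_0)$ if $\xi=\xi_{\log}$ and $\beta=1/2$.
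\item[(iii)] If $\xi=\xi_{\rm lin}$, the total variation distance between $P_\eps$ and $P_0$ is $\lesssim\eps t_0^\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\alpha\le\beta_1\le1$, we have $F(t)\le t^\alpha$. Also $s\ge t_0^\alpha/32$ on $[t_0,1]$. Hence $0\le y'\le64c_0$ and $0\le z'\le2c_0$. For small $c_0$, it follows that
\[
1/8\le-G_U'\le1/2,\qquad
-S_U'=F'\Big(\frac z4-\frac{U-y}{16}\Big)\in[F'/8,F'/2].
\]
Both functions start at $1$. Thus $G_U(1)\ge1/2$, and both failure survival functions are decreasing. They are bounded below by $1-t^\alpha/2-t^\beta/4\ge1-3t^\alpha/4$. For either type the survival difference is $(1+\eps)d$. This proves (i).

(ii) The claim for the treated arm is Lemma \ref{tilt}. By the same lemma, the control arm has failure and censoring sub-densities
\[
f_\eps=-S'G+(1+\eps)d'G/z,\qquad \wt f_\eps=-SG'+(1+\eps)d\,(G/z)' .
\]
Its mass beyond time $1$ does not depend on $\eps$, because $z(1)=1+\eps$. Put $\zeta=(1+\eps)/z-1$. Then
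\begin{equation}\label{diff}
f_\eps-f_0=d'G\zeta,\qquad \wt f_\eps-\wt f_0=d\,(G\zeta)',\qquad
0\le\zeta\le\eps(1-\xi),\qquad|\zeta'|\le2\eps\xi' .
\end{equation}
Moreover, $f_0\ge F'G/4\gtrsim t^{\beta_1-1}$ and $\wt f_0=(S-d)/4\ge1/8$. Therefore
\[
\chi^2(P_\eps,P_0)\lesssim\eps^2\int_0^1t^{2\beta-\beta_1-1}(1-\xi)^2\dd t+\eps^2\int_0^1t^{2\beta}(\xi')^2\dd t .
\]
For $\xi_{\rm lin}$, the two integrals are $\lesssim t_0^{2\beta-\beta_1}\le t_0^{2\beta-1}$ and $\lesssim t_0^{2\beta-1}$, where we used $2\beta>\beta_1$. For $\xi_{\log}$ and $\beta=1/2$, we have $1-\xi(t)\le\log(1/t)/\log(1/t_0)$. The first integral is then $\lesssim\{\log(1/t_0)\}^{-2}$, and the second equals $1/\log(1/t_0)$.

(iii) By (\ref{diff}), the distance is $\lesssim\eps\int_0^{2t_0}(t^{\beta-1}+t^\beta/t_0)\dd t\lesssim\eps t_0^\beta$.
\end{proof}

\subsection*{Appendix D: Proofs}

\subsubsection*{D.1 Proof of Theorem \ref{th1}}

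\begin{proof}
Condition on the RWD and fix $Q$. By (\ref{kap}), $\|\tau k^*(t,\cdot)/\kappa(t,\cdot)-\theta^*\|_Q\lesssim\eta_Q$ for every $t$. Proposition \ref{prop} therefore gives $\ell_Q(\theta^*,k^*)\lesssim\eta_Q+t_0^{1+\alpha}$. Put $\Lambda_Q=\eta_Q+t_0^{1+\alpha}+\Xi_Q+1/n_1$. By Lemma \ref{noise} and the definition of $(\wh\theta,\wh k)$,
\[
\ell_Q(\wh\theta,\wh k)\le\ell_Q(\theta^*,k^*)+2\Xi_Q+1/n_1\lesssim\Lambda_Q .
\]

Suppose first that $\|\tau\|_Q\ge K\eta_Q$. Projection onto a ball is nonexpansive, so Lemmas \ref{noise}--\ref{pilot} give
\[
\|\wh\tau-\tau\|_Q\le\|\wt\tau-\tau\|_Q+(\|\tau\|_Q-M^3\wh u_Q)_+\lesssim\Lambda_Q .
\]
If instead $\|\tau\|_Q<K\eta_Q$, then Lemmas \ref{noise} and \ref{pilot} give
\[
\|\wh\tau-\tau\|_Q\le\|\tau\|_Q+M^3\wh u_Q\le(1+M^5)\|\tau\|_Q+M^3\Xi_Q\lesssim\Lambda_Q .
\]
Square, take expectations, multiply by $h^p$, and sum over the cubes. The theorem follows because $\tau-\theta^*=(I-\Pi)(\tau-\wh g)$ and $n_1^{-2}\lesssim\sigma^2/N$.
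\end{proof}

\subsubsection*{D.2 Proof of Theorem \ref{th2}}

\begin{proof}
Since $\cPi\subset\cP$, it suffices to prove the upper bound over $\cP$ and the lower bound over $\cPi$.

\emph{Upper bound.} For bounded $n_1$ the zero estimator suffices, so let $n_1$ be large. For $l\in\{m_1,m\}$, put $r=r(n_1,l)$ and choose
\[
h=1/\lceil r^{-1/l}\rceil,\qquad t_0=r^{1/(1+\alpha)} .
\]
If $\beta\ne1/2$, then $\sigma^2\lesssim r^{2-\nu}$ and $n_1r^{\nu+p/l}=1$. If $\beta=1/2$, then $\sigma^2\lesssim\log n_1$ and $n_1r^{2+p/l}=\log n_1$. In both cases the last three terms in Theorem \ref{th1} are $\lesssim r^2$.

With $l=m_1$ and $\wh g=0$, (\ref{approx}) bounds the first term by a multiple of $h^{2m_1}$. The risk is then $\lesssim r(n_1,m_1)^2$. This is enough if $m_0\le m_1$ or if $r(n_1,m_1)\le n_0^{-m_1/(2m_1+p)}$.

Otherwise take $l=m=m_0$ and $\wh g$ from Lemma \ref{reg}. Since $\tau-\wh g=(g-\wh g)-\lambda$, the first term is $\lesssim n_0^{-2m_1/(2m_1+p)}+h^{2m_0}$. The risk is again $\lesssim\rho(n_1,n_0)^2$.

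\emph{Lower bound.} We prove a lower bound of order $r^2$ in each of the two cases
\begin{align*}
\text{(I)}&\quad l=m,\qquad r=r(n_1,m);\\
\text{(II)}&\quad l=m_1,\qquad r=\min\{r(n_1,m_1),\,n_0^{-m_1/(2m_1+p)}\}.
\end{align*}
Let $h=1/\lceil r^{-1/l}\rceil$ and $\bar\eps=c_1h^l$, where $c_1\le c_0/4$ is a small constant. Since $r\le1$, we have $2^{-l}c_1r\le\bar\eps\le c_1r$. Choose $t_0=1/2$ if $\beta<1/2$, and $t_0=(\bar\eps/c_0)^{1/(1+\alpha)}$ otherwise. In either case $t_0\le1/2$ and $\bar\eps\le c_0t_0^{1+\alpha}$. Use $\xi_{\log}$ if $\beta=1/2$, and $\xi_{\rm lin}$ otherwise. For $0\le\eps\le\bar\eps$, Lemma \ref{constr}(ii) gives
\begin{equation}\label{chi}
\chi^2(P_\eps,P_0)\lesssim\begin{cases}\bar\eps^{\,\nu},&\beta\ne1/2,\\ \bar\eps^{\,2}/\log(1/\bar\eps),&\beta=1/2,\end{cases}
\end{equation}
with a constant that does not depend on $c_1$.

Fix a nonzero $C^\infty$ function $\Gamma$ with values in $[0,1]$ and compact support in $(0,1)^p$. Let $\Gamma_Q$ be its translate and rescaling to the cube $Q$. For a binary vector $\omega=(\omega_Q)$, put
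\[
\eps_\omega(x)=\bar\eps\sum_Q\omega_Q\Gamma_Q(x),\qquad \tau_\omega=\tau_0(1+\eps_\omega).
\]
Consider the two-type trial that follows ${\cal T}_{\eps_\omega(x)}$ at $X=x$. Its HTE is $\tau_\omega$. Since $\bar\eps\le h^l$, the norm $\|\tau_\omega\|_{W^l}$ is bounded by a constant depending only on $p$ and $l$.

In the RWD, let $X$ be uniform, $A$ an independent fair coin, $\Delta=1$, and $Y\in\{1/4,3/4\}$ with conditional mean $g$. In case (I) take $g\equiv1/2$, so that $\lambda=1/2-\tau_\omega$. In case (II) take $g=1/2+\tau_\omega-\tau_0$, so that $\lambda$ is constant. Assumption \ref{A3} holds in both cases when $M\ge M_0$. By Lemma \ref{constr}(i), every realization of the trial, paired with this RWD law, belongs to $\cPi$ and has $\kappa=t^{-\beta}/(\beta+1)$.

Now change one coordinate $\omega_Q$ from $0$ to $1$. The conditional laws change only on $Q$, and Kullback--Leibler divergence is bounded by $\chi^2$ divergence. If $\beta\ne1/2$, then by (\ref{chi}) the trial contributes a divergence
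\[
\lesssim n_1h^p\bar\eps^{\,\nu}\le c_1^2n_1r^{\nu+p/l}\le c_1^2 .
\]
If $\beta=1/2$, it contributes $\lesssim c_1^2\log n_1/\log(1/\bar\eps)\lesssim c_1^2$, because $\bar\eps\le r(n_1,l)\le n_1^{-l/(4l+2p)}$. The RWD contribute nothing in case (I). In case (II) they contribute $\lesssim n_0h^p\bar\eps^{\,2}\le c_1^2$.

For small $c_1$, the total divergence is at most $1$. By (\ref{assouad}), every estimator has risk $\gtrsim\bar\eps^{\,2}\asymp r^2$ under one of these two-type trials. Lemma \ref{hide} transfers the bound to $\cPi$. The larger of the bounds from (I) and (II) is $\gtrsim\rho(n_1,n_0)^2$.
\end{proof}

\subsubsection*{D.3 Proof of Corollary \ref{cor}}

\begin{proof}
Since $\nu>2$, the minimum in $\rho(n_1,n_0)$ is of order $n^{-m_1/(2m_1+p)}$, which gives the stated rate. The trial-only rate is $\rho(n_1,0)\asymp n^{-m_1/(\nu m_1+p)}$. The exponent $l/(\nu l+p)$ is strictly increasing in $l$, so the rate improves exactly when $m>m_1$. The first term of the rate is dominated by the second exactly when $\nu+p/m\le2+p/m_1$. This forces $m=m_0>m_1$ and is equivalent to the displayed inequality.
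\end{proof}

\subsubsection*{D.4 Proof of Theorem \ref{th3}}

\begin{proof}
In each part we construct two two-type trials with the same observed law and distinct constant HTEs $\tau'$ and $\tau''$. Paired with the RWD law with $g\equiv1/2$ from D.2, all their realizations lie in the modified model when $M\ge M_0$. Every estimator has risk at least $(\tau'-\tau'')^2/4$ under one of the two trials, and Lemma \ref{hide} completes the argument.

(a) Take $t_0=1/2$, $\xi=\xi_{\rm lin}$, and a small fixed $\eps>0$. The first trial is ${\cal T}_0$, whose treated and control arms have the pairs of survival functions $(S,G)$ and $(S-d,G)$. The second trial has the pair $(S_U,G_U)$ in the treated arm and $(S-d+Us,G)$ in the control arm. The function $S-d+Us$ is decreasing and is at least $1-t^\alpha/2$. The treated arms have the same observed law by Lemma \ref{tilt}, and so do the control arms because $E_UU=0$.

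For both types, the survival difference in the second trial is $d+d_1$, where $d_1=S(z-1)-ys$. This function vanishes on $[0,1/2]$. On $(1/2,1]$,
\[
d_1'=S'(z-1)-ys'<0,\qquad |d_1'|\lesssim\eps .
\]
The HTE is thus strictly less than $\tau_0$. For small $\eps$ we have $d/2\le d+d_1\le d$, and $t^\beta/(d+d_1)$ is Lipschitz. Hence Assumption \ref{A4} holds.

(b) The first trial is again ${\cal T}_0$ with $t_0=1/2$. Choose a nonzero $C^\infty$ function $\vartheta$ with compact support in $(1/2,1)$, small $C^2$ norm, and $\int_0^1t^\beta\vartheta(t)\dd t=0$. Redefine
\[
y=-\vartheta',\qquad z(t)=1+\int_0^t\vartheta y' .
\]
Apply Lemma \ref{tilt} in each arm $a$, with $S$ replaced by $S^{(a)}$ and $s$ by $S^{(a)}\vartheta$, where $S^{(1)}=S$ and $S^{(0)}=S-d$. Both observed laws are unchanged, and $G_U=G(1+Uy)/z$ is common to the arms. After an integration by parts, the failure survival functions are $S^{(a)}K_U$, where
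\[
K_U(t)=1+\int_0^t(\vartheta')^2+U\vartheta(t).
\]
Nothing changes on $[0,1/2]$. On $[1/2,1]$, the functions $S^{(a)}$ and $G$ are at least $5/8$, and their derivatives are negative and bounded away from zero. For small $\vartheta$, the new functions are therefore survival functions satisfying Assumption \ref{A2}.

The survival difference is $d\,K_U$. Its integral is
\[
\tau_0+\int_0^1d(t)\Big\{\int_0^t(\vartheta')^2\Big\}\dd t>\tau_0
\]
for both types. Since $K_U$ is smooth and close to $1$, Assumption \ref{A4}(i)--(ii) holds in every realization.

(c) Use the main construction with $t_0=1/4$ and $\xi=\xi_{\rm lin}$, but with $d(t)=(t-1/2)_+/8$. Since $d(t)\le t^\alpha/8$, the proof of Lemma \ref{constr}(i) still gives valid laws satisfying Assumption \ref{A2}, and (\ref{diff}) still holds. Now $d=0$ on $[0,1/2]$ and $\zeta=0$ on $[1/2,1]$, so both differences in (\ref{diff}) vanish. The choices $\eps=0$ and $\eps=c_0/16$ give the same observed law and distinct values of the HTE, which is $(1+\eps)/64$.
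\end{proof}

\subsubsection*{D.5 Proof of Theorem \ref{th4}}

\begin{proof}
Consider ${\cal T}_\eps$ with $\xi=\xi_{\rm lin}$ and $\eps=c_0t_0^{1+\alpha}$, paired with the RWD law with $g\equiv1/2$. This pair is covariate-free, and its realizations lie in $\cPi$. Under ${\cal T}_0$, censoring is independent and $\tau_{\rm KM}=\tau_0$.

Passing from ${\cal T}_0$ to ${\cal T}_\eps$ leaves the observed law of the treated arm unchanged. In the control arm, the at-risk probabilities $H_0$ and $H_\eps$ are at least $1/8$ on $[0,1]$. By Lemma \ref{constr}(iii),
\[
\int_0^1\Big|\frac{f_\eps}{H_\eps}-\frac{f_0}{H_0}\Big|\dd t\le8\int_0^1|f_\eps-f_0|\dd t+64\sup_{t\le1}|H_\eps(t)-H_0(t)|\lesssim\eps t_0^\beta .
\]
Thus $|\tau_{\rm KM}-\tau_0|\lesssim\eps t_0^\beta$ under ${\cal T}_\eps$, whereas $\tau-\tau_0=\eps\tau_0$. For a small fixed $t_0$, we get $|\tau_{\rm KM}-\tau|\ge\eps\tau_0/2$. By hypothesis, the risk of $\check\tau$ under ${\cal T}_\eps$ then has lower limit at least $(\eps\tau_0/2)^2$. Lemma \ref{hide} gives the same bound for the supremum over $\cPi$.
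\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.
\item Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd edition. Springer.
\item Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
\item Cui, Y., Kosorok, M. R., Sverdrup, E., Wager, S., and Zhu, R. (2023). Estimating heterogeneous treatment effects with right-censored data via causal survival forests. \emph{Journal of the Royal Statistical Society, Series B} 85, 179--211.
\item D'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.
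\item DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. \emph{Journal of the Royal Statistical Society, Series B} 63, 745--757.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. \emph{Advances in Neural Information Processing Systems} 31.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics} 52, 793--816.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
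\item Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.
\item Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
\item Mao, G., Yang, S., and Wang, X. (2025). Statistical inference for heterogeneous treatment effect with right-censored data from synthesizing randomized clinical trials and real-world data. \emph{Biometrics}; arXiv:2503.15745.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
\item Shih, J.-H., Lo, S. M. S., and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.
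\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B} 80, 531--550.
\item Ying, A. (2022). Proximal identification and estimation to handle dependent right censoring for survival analysis. arXiv:2208.07014.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
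\end{list}

\end{document}
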